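# Cluster Synchronization of Kuramoto Oscillators via Open-loop Inputs: Minimum Power under Frequency Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oscillator networks such as the brain are often stimulated in open loop, although their natural frequencies are known only approximately. Kokubo, Kato, and Ishii achieved cluster synchronization of Kuramoto oscillators by mean-phase feedback and by exactly tuned pacemakers. This paper shows how far the second approach can be improved when the frequencies are known within $\pm W$ and the pacemakers may be modulated arbitrarily. First, we construct a family of six-node networks whose least feedback gain tends to $\gamma$. For inputs with uniformly bounded peaks, we find the exact limit of the least open-loop power. A constant-frequency pacemaker needs $W^2+\gamma^2$, and this is optimal if and only if $W/\gamma\le0.6627\ldots$, the Laplace limit. Beyond that ratio, the optimum is given by elliptic integrals and is asymptotic to $4\gamma W/\pi$. Second, on a fixed network of the family, every open-loop input needs power of order $W$. Pacemakers with random phase resets attain this order, with local stability in probability, on every undirected network with an external equitable partition.

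## I. Introduction

Many networks of rhythmic units work properly only when they split into internally synchronized groups. In neuroscience, the wish to restore such patterns motivates both open-loop and closed-loop stimulation. The former needs no sensors, and it is natural to ask how much input power this saving costs.

For Kuramoto oscillators, conditions for stable cluster synchronization were obtained by perturbation arguments in [2] and by averaging in [3]. The work [4] stabilizes clusters by vibrating the edge weights, and [5] studies full synchronization under a pacemaker. Kokubo, Kato, and Ishii [1] apply one signal to each cluster, generated either from its mean phase or by a pacemaker at its natural frequency. Their pacemaker condition [1, Theorem 7] can be written as
$$v_k^2>y_k^2+D_k^2 .$$
Here $v_k$ is the pacemaker weight, $y_k>0$ is their threshold for the feedback gain, and $D_k$ is the inter-cluster degree. They note that exact frequencies may be unavailable, and they leave the reduction of the gains open. If a frequency error of size $W$ is added to their argument, $D_k$ becomes $D_k+W$, and the power grows like $W^2$.

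In this paper, we optimize over all amplitude and phase modulations of the pacemakers, including aperiodic and random ones. There are three results.

1. For a family of six-node networks, in a limit of strong detuning and for inputs with bounded peaks, we determine the least power exactly (Theorems 7 and 10). A plain pacemaker is optimal precisely when $W$ is at most $0.6627\ldots$ times the least feedback gain.
2. On a fixed network of that family, power of order $W$ is necessary, whatever the peak amplitude (Theorem 11).
3. On every network satisfying the assumptions of [1], power of order $W$ suffices for local stability in probability when $W$ is large (Theorem 12).

The closest earlier optimization results concern entrainment. The works [6], [7] optimize weak periodic waveforms for locking range, power, or speed, and [7] treats a band of natural frequencies. They allow general phase responses, but they do not bound aperiodic inputs. Synchronization by common noise is also well known [8]. The weak-noise formula of [9] already suggests spreading the power evenly over a wide band.

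We use several known tools: the Möbius structure of sinusoidal forcing [10], the nonlinear Fourier transform and its Plancherel identity [11], and the averaging over rotations behind the Herman–Avila–Bochi formula [12]. Our extremal profile is modeled on the comb maps of [13]. The contribution here is the solution of the minimum-power problem and its transfer to networks.

Section II sets up the problem. Sections III and IV treat a single forced oscillator. Section V gives the exact network thresholds, and Section VI deals with large errors. Sections VII and VIII discuss and summarize the results.

*Notations:* We write $\zeta=\omega+\mathrm i\eta$. The operator $\Pi_\eta$ is convolution with the Poisson kernel $\eta/(\pi(\omega^2+\eta^2))$. Integrals without limits are over $\mathbb R$. For a vector, $|x|$ is the $\ell_1$-norm.

## II. Preliminaries

In this section, we describe the controlled network and give a stability criterion for random inputs.

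### A. Problem Setup

The nodes are partitioned into clusters $\mathcal C_1,\dots,\mathcal C_m$, where $m\ge2$. For $i\in\mathcal C_k$,
$$\dot\theta_i=\Omega_k+\omega_k+\sum_ja_{ij}\sin(\theta_j-\theta_i)+\operatorname{Im}\big(u_ke^{-\mathrm i\theta_i}\big).\tag{1}$$
The nominal frequencies $\Omega_k$ are known, and the constant errors $\omega_k\in[-W,W]$ are not. Let $\mathcal S$ be the manifold on which the phases agree within each cluster. As in [1], we assume an external equitable partition.

**Assumption 1.** The weights satisfy $a_{ij}=a_{ji}\ge0$. For $k\ne l$, the sum $d_{kl}=\sum_{j\in\mathcal C_l}a_{ij}$ is the same for all $i\in\mathcal C_k$.

Put $D=\max_k\sum_{l\ne k}d_{kl}$, and let $\phi_k$ be the mean phase of $\mathcal C_k$. The two controllers of [1], with uniform gains, are $u_k=g_ke^{\mathrm i\phi_k}$ and $u_k=v_ke^{\mathrm i\Omega_kt}$.

**Definition 2.** An *open-loop input* is a measurable, possibly random, function $u:[0,\infty)\to\mathbb C^m$. It is bounded by a deterministic constant and is chosen without knowledge of the state or the errors. The power of a component is
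$$\operatorname{pow}(u_k)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|u_k|^2dt .$$
For given errors, an input *stabilizes* $\mathcal S$ if the probability of exponential convergence to $\mathcal S$ tends to one as $\operatorname{dist}(\theta(0),\mathcal S)\to0$.

### B. Reformulation to Mean Phases and Deviations

Near $\mathcal S$, let $x_k=(\theta_i-\phi_k)_{i\in\mathcal C_k}$. Let $L_k$ be the Laplacian within $\mathcal C_k$, and let $A_{kl}$ be the blocks of the adjacency matrix. Taylor expansion gives
$$\begin{aligned}\dot\phi_k&=\Omega_k+\omega_k+\sum_{l\ne k}d_{kl}\sin(\phi_l-\phi_k)+\operatorname{Im}(u_ke^{-\mathrm i\phi_k})+O(|x|^2),\\ \dot x_k&=-(L_k+\sigma_k)x_k-\sum_{l\ne k}\cos(\phi_l-\phi_k)(d_{kl}x_k-A_{kl}x_l)+O(|x|^2),\end{aligned}\tag{2}$$
where $\sigma_k=\operatorname{Re}(u_ke^{-\mathrm i\phi_k})$ is the *damping* supplied by the input. Dropping the remainders gives the *linearized system*.

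The matrix $e^{-L_kt}$ is doubly stochastic, and $A_{kl}$ has column sums $d_{lk}$. Hence the linearized system satisfies
$$\frac d{dt}|x_k|\le(D-\sigma_k)|x_k|+\sum_{l\ne k}d_{lk}|x_l|.\tag{3}$$
Under mean-phase feedback, $\sigma_k=g_k$. Summing (3) shows that gains $g_k>2D$ stabilize $\mathcal S$ for every $W$.

### C. Stability under Random Inputs

**Lemma 3.** Suppose that the restrictions of an open-loop input to the blocks $[jT,(j+1)T)$ are independent. Let $V(x)$ be continuous, positive for $x\ne0$, and homogeneous of degree $s>0$. Suppose that for some $\kappa<1$, the linearized system satisfies
$$\mathbb EV(x((j+1)T))\le\kappa V(x(jT))$$
for every $j$ and every deterministic state at time $jT$. Then the input stabilizes $\mathcal S$.

*Proof.* Over one block, the true and linearized deviations differ by $O(|x|^2)$. Their values of $V$ therefore differ by $o(V(x))$, uniformly in the input. So there are $\delta>0$ and $\kappa'<1$ such that the true system satisfies the inequality with $\kappa'$ whenever $V\le\delta$.

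The sequence $(\kappa')^{-j}V(x(jT))$, stopped when $V$ first exceeds $\delta$, is a nonnegative supermartingale. It is stopped with probability at most $V(x(0))/\delta$, and it is almost surely bounded. ∎

## III. Damping by Open-loop Inputs

In this section, we study one oscillator with a bounded deterministic input $u$ and a real disturbance $\beta$:
$$\dot\psi=\omega+\beta(t)+\operatorname{Im}(ue^{-\mathrm i\psi}),\qquad \sigma=\operatorname{Re}(ue^{-\mathrm i\psi}).\tag{4}$$

### A. A Sum Rule

For $\zeta\in\mathbb C$, consider
$$\dot p=\mathrm i\zeta p+\tfrac12uq,\qquad\dot q=\tfrac12\bar up,\qquad p(0)=0,\quad q(0)=1.\tag{5}$$
A direct computation gives
$$\frac d{dt}\big(|q|^2-|p|^2\big)=2\eta|p|^2.\tag{6}$$
Thus $|q|^2\ge1+|p|^2$ for $\eta\ge0$. In that half-plane, define
$$z=\frac pq,\qquad r=|z|,\qquad Y=\frac{r^2}{1-r^2},\qquad H_T(\zeta)=\frac1T\log|q(T,\zeta)|^2 .$$
Since $\frac d{dt}\log|q|^2=\operatorname{Re}(\bar uz)$, we have $0\le H_T\le\|u\|_\infty$.

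We call a bounded, continuous, integrable function $G\ge0$ on $\mathbb R$ *admissible* if
$$G\le\Pi_\eta G+\eta\qquad\text{for all }\eta>0 .$$
The next lemma gives the two constraints on $H_T$: its integral is fixed by the energy, and it is admissible. The first is the nonlinear Plancherel identity, which we reprove in our normalization.

**Lemma 4.** Let $E=\int_0^T|u|^2dt$ and $\eta>0$. Then $H_T(\cdot+\mathrm i\eta)=\Pi_\eta H_T$ is admissible, and
$$\int H_T(\omega+\mathrm i\eta)\,d\omega=\frac{\pi E}{2T},\qquad \int\Big|1-\frac1{q(T,\omega+\mathrm i\eta)}\Big|^2d\omega\le\frac{\pi E}2,\qquad 2\eta\int_0^TY\,dt\le TH_T(\zeta).$$

*Proof.* The last inequality follows on dividing (6) by $|q|^2-|p|^2$ and integrating.

The function $q$ is entire in $\zeta$, and Gronwall's inequality gives $|q|\le Ce^{T\max(0,-\eta)}$. Hence $H_T$ and $2\operatorname{Re}(1-1/q)$ are bounded nonnegative harmonic functions in the upper half-plane. The integral of any such function $G$ along a horizontal line equals $\lim_{\eta\to\infty}\pi\eta G(\mathrm i\eta)$.

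At $\zeta=\mathrm i\eta$, we have $2\eta p(t)=\int_0^t\eta e^{-\eta(t-s)}u(s)q(s)\,ds$. As $\eta\to\infty$, it follows that $q\to1$ uniformly and $2\eta p\to u$ in $L^2$. Therefore $\eta(q(T)-1)\to E/4$. Together with $|1-1/q|^2\le2\operatorname{Re}(1-1/q)$, this proves the first two relations.

Finally, $e^{\mathrm i\zeta T}\overline{q(T,\bar\zeta)}/q(T,\zeta)$ is bounded and analytic in the upper half-plane, and it has modulus one on $\mathbb R$. Its modulus is thus at most one. Differentiating its log-modulus at $\eta=0$ gives $\partial_\eta H_T\ge-1$ on $\mathbb R$. By Cauchy's estimate for $q$, the harmonic function $\partial_\eta H_T$ is bounded. So the inequality holds throughout the half-plane, which proves admissibility. ∎

### B. Damping along Trajectories

The function $H_T$ bounds the damping of every trajectory, even when the disturbance depends on the input and on $\omega$.

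**Lemma 5.** Let $\psi$ solve (4) on $[t_0,\infty)$, with $\beta$ bounded and $\limsup_{t\to\infty}|\beta|\le B$. For $\eta>0$, write $H_T=H_T(\omega+\mathrm i\eta)$. Then, as $T\to\infty$,
$$\frac1T\int_{t_0}^T\sigma\,dt\le\sqrt{(1+B^2/\eta^2)\,H_T(H_T+2\eta)}+o(1).$$

*Proof.* Differentiating $q-pe^{-\mathrm i\psi}$ by means of (4) and (5) gives
$$ue^{-\mathrm i\psi}=-2\frac d{dt}\log\big(q-pe^{-\mathrm i\psi}\big)+\frac{2(\eta+\mathrm i\beta)z}{e^{\mathrm i\psi}-z}.\tag{7}$$
Taking real parts and using (6), we obtain
$$\sigma=\frac d{dt}\log\frac{1-r^2}{|e^{\mathrm i\psi}-z|^2}+2\operatorname{Re}\Big[(\eta+\mathrm i\beta)\Big(\frac z{e^{\mathrm i\psi}-z}-Y\Big)\Big].$$
The logarithm is bounded in time, because $\dot r\le-\eta r+\frac12|u|(1-r^2)$ keeps $r$ away from one. Moreover,
$$\Big|\frac z{e^{\mathrm i\psi}-z}-Y\Big|=\frac r{1-r^2}=\sqrt{Y(1+Y)} .$$
The last expression is increasing and concave in $Y$. Jensen's inequality and Lemma 4 complete the proof. ∎

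Conversely, a random phase delivers the damping $H_T$ on average from every initial state.

**Lemma 6.** Let $\beta=0$, fix $\psi(0)$, and apply $e^{\mathrm i\alpha}u$ with $\alpha$ uniform on the circle. Then $Z=\exp(-\int_0^T\sigma\,dt)$ satisfies
$$\mathbb E\log Z=-TH_T(\omega),\qquad\mathbb EZ=1,\qquad\operatorname{Var}Z=2|p(T,\omega)|^2 .$$

*Proof.* For real $\zeta=\omega$, the pair $e^{\mathrm i\omega t}(\bar q,\bar p)$ also solves the equations in (5). The solution starting at $(e^{\mathrm i\psi(0)},1)$ therefore has second component $Q=q+e^{\mathrm i(\omega t+\psi(0))}\bar p$. The ratio of its components is $e^{\mathrm i\psi}$, so $\frac d{dt}\log|Q|^2=\sigma$.

Multiplying $u$ by $e^{\mathrm i\alpha}$ multiplies $p$ by $e^{\mathrm i\alpha}$ and fixes $q$. Hence $Z$ has the law of the Poisson kernel $(1-r^2)/|1+re^{\mathrm i\alpha}|^2$. Its logarithmic mean, mean, and variance are $\log(1-r^2)$, $1$, and $2r^2/(1-r^2)$. Now use $|q|^2-|p|^2=1$. ∎

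We also note that multiplying $u$ by $e^{\mathrm i\xi t}$ replaces $H_T(\zeta)$ by $H_T(\zeta-\xi)$.

## IV. Design of Minimum-power Inputs

In this section, we find the cheapest profile that supplies damping $\gamma$ on the whole band. We then realize it approximately by a pulse.

### A. Solution of the Optimization Problem

For $W,\gamma>0$, Lemma 4 leads to the linear program
$$P_*(W,\gamma)=\inf\Big\{\frac2\pi\int G\ :\ G\text{ admissible},\ G\ge\gamma\text{ on }[-W,W]\Big\}.\tag{8}$$
The scaling $G\mapsto\lambda G(\cdot/\lambda)$ shows that $P_*$ is homogeneous of degree two. It is nondecreasing in both arguments, and hence continuous.

Let $x_0>0$ solve $x_0\tanh x_0=1$. The number $\ell=1/\sinh x_0=0.6627\ldots$ is the Laplace limit, familiar from Kepler's equation. For $0\le a<w\le1$, put
$$I(a,w)=\int_0^\infty\bigg(\frac{\sqrt{(\eta^2+a^2)(\eta^2+1)}}{\eta^2+w^2}-1\bigg)d\eta,\qquad\rho(x)=\sqrt{(x^2-a^2)(1-x^2)} .$$
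The function $I$ is strictly decreasing in $w$, positive for $w$ near $a$, and negative at $w=1$. It therefore has a unique zero $w_a\in(a,1)$, which is continuous in $a$. For $0<a<1$, define $c_a\in(a,w_a)$ and $\gamma_a>0$ by
$$\int_a^{w_a}\frac{x^2-c_a^2}{\rho(x)}dx=0,\qquad\gamma_a=\int_{w_a}^1\frac{x^2-c_a^2}{\rho(x)}dx.\tag{9}$$

**Theorem 7.**

(i) If $W\le\ell\gamma$, then $P_*=W^2+\gamma^2$.

(ii) If $W>\ell\gamma$, then $W/\gamma=w_a/\gamma_a$ for some $a\in(0,1)$, and
$$P_*=(\gamma/\gamma_a)^2(1+a^2-2c_a^2)<W^2+\gamma^2 .$$

(iii) In all cases, $\sqrt{4\gamma W/\pi}\le\sqrt{P_*}\le\sqrt{4\gamma W/\pi}+4\gamma/\pi$.

*Proof.* We exhibit a feasible profile and a matching dual certificate.

*Step 1: Parameters.* With $s=\sqrt{1-w^2}$, integration gives $I(0,w)=s\operatorname{artanh}s-1$. Thus $I(0,w)\ge0$ exactly when $w/s\le\ell$.

As $a\to0$, the integral of $1/\rho$ over $(a,w_a)$ diverges, while that of $x^2/\rho$ stays bounded. Hence $c_a\to0$, $\gamma_a\to\sqrt{1-w_0^2}$, and $w_a/\gamma_a\to\ell$. As $a\to1$, we have $\gamma_a\le\pi(1-a^2)/(2a)\to0$. By continuity, every ratio above $\ell$ occurs.

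After scaling, we may therefore assume one of the following.

- In case (i), $a=c=0$, $W=w$, $\gamma=\sqrt{1-w^2}$, and $I(a,w)\ge0$.
- In case (ii), $c=c_a$, $W=w=w_a$, $\gamma=\gamma_a$, and $I(a,w)=0$.

*Step 2: The profile and the certificate.* In the upper half-plane, take the branch $R=\sqrt{(\zeta^2-a^2)(\zeta^2-1)}\sim\zeta^2$. Define
$$K=\frac{\zeta^2-c^2}R,\quad N=\frac R{\zeta^2-w^2},\quad G_*=\operatorname{Im}\int_\zeta^{\mathrm i\infty}(1-K),\quad\chi=\operatorname{Im}\int_\zeta^{\mathrm i\infty}(N-1).$$
The arguments of $K$ and $N$ are bounded harmonic functions with boundary values in $\{0,\pm\pi/2\}$. So $\operatorname{Re}K>0$ and $\operatorname{Re}N>0$.

The functions $G_*$ and $\chi$ are harmonic, even in $\omega$, and $O(1/|\zeta|)$ at infinity. They are continuous up to $\mathbb R$, except for logarithmic singularities of $\chi$ at $\pm w$. Thus they are the Poisson integrals of their boundary values. Also,
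$$\partial_\eta G_*=\operatorname{Re}K-1,\qquad\partial_\eta\chi=1-\operatorname{Re}N.\tag{10}$$

On the real axis, both functions vanish on $[1,\infty)$ and are constant on $[0,a]$. On $(a,1)$ we have $R=\mathrm i\rho$, so
$$G_*'=\frac{c^2-\omega^2}{\rho},\qquad\chi'=\frac{\rho}{w^2-\omega^2}.$$
In case (i), $G_*=\sqrt{(1-\omega^2)_+}$. In case (ii), (9) gives $G_*=\gamma$ on $[0,a]$ and at $w$, with $G_*\ge\gamma$ in between. By (10), $G_*$ is feasible in both cases. The expansion
$$1-K(\mathrm i\eta)\sim\frac{1+a^2-2c^2}{2\eta^2}$$
shows that $\frac2\pi\int G_*=\lim_{\eta\to\infty}2\eta G_*(\mathrm i\eta)=1+a^2-2c^2$.

Next, $\chi(0)=I(a,w)\ge0$. The function $\chi$ increases on $(a,w)$ and decreases to zero on $(w,1)$. Thus $\chi\ge0$, and it is supported in $a\le|\omega|\le1$.

Finally, $\operatorname{Re}N=\Pi_\eta\nu$ for a positive measure $\nu$. This measure consists of atoms at $\pm w$ and a bounded density, which is positive exactly on $|\omega|<a$ and $|\omega|>1$.

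*Step 3: Duality.* For admissible $G$, put $\Delta_\eta G=1-(G-\Pi_\eta G)/\eta\ge0$. By the symmetry of $\Pi_\eta$ and (10),
$$\int\chi\,\Delta_\eta G=\int\chi+\int G-\frac1\eta\int_0^\eta\!\!\int\Pi_tG\,d\nu\,dt .$$
As $t\to0$, $\Pi_tG\to G$ pointwise and in $L^1$. Hence
$$\int G=\int G\,d\nu-\int\chi+\lim_{\eta\to0}\int\chi\,\Delta_\eta G.\tag{11}$$
For feasible $G$, the right-hand side is at least $\gamma\,\nu([-w,w])-\int\chi$.

Equality holds for $G_*$. Indeed, $\int G_*\,d\nu=\gamma\,\nu([-w,w])$ by Step 2. Moreover,
$$\Delta_\eta G_*=\frac1\eta\int_0^\eta\operatorname{Re}K(\omega+\mathrm it)\,dt\to0\qquad(a<|\omega|<1).$$
This quantity is dominated by $C/\sqrt{1-\omega^2}$ in case (i) and by $C/\rho$ in case (ii), so the limit in (11) is zero. Thus $G_*$ is optimal.

In case (ii), the semicircle $\sqrt{(W^2+\gamma^2-\omega^2)_+}$ is feasible and costs $W^2+\gamma^2$. It exceeds $\gamma$ on $[-a,a]$, which has positive $\nu$-measure. By (11), it is not optimal.

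*Step 4: Bounds.* The lower bound in (iii) follows from $\int G\ge2W\gamma$. For the upper bound, average the admissible function $\sqrt{(v^2-\omega^2)_+}$ over shifts in $[-W-v,W+v]$. The result costs $v^2$ and equals $\pi v^2/(4(W+v))$ on $[-W,W]$. This value is at least $\gamma$ for $v=\sqrt{4\gamma W/\pi}+4\gamma/\pi$. ∎

### B. Design of Pulses

We use the following result [11, Lemma 2, Theorem 1, and Lemma 6]. For every polynomial $b(\lambda)$ of degree less than $n$, there are $f_0,\dots,f_{n-1}$ in the open unit disk such that $b$ is the upper right entry of
$$\prod_{j=0}^{n-1}\frac1{\sqrt{1-|f_j|^2}}\begin{pmatrix}1&f_j\lambda^j\\ \bar f_j\lambda^{-j}&1\end{pmatrix},\tag{12}$$
ordered from left to right, and
$$-\sum_j\log(1-|f_j|^2)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+|b(e^{\mathrm it})|^2\big)dt.\tag{13}$$

**Proposition 8.** For every $\eta>0$, there are $T>0$ and a bounded input $u$ on $[0,T]$ such that
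$$\frac1T\int_0^T|u|^2dt\le P_*(W,\gamma)+\eta,\qquad H_T(\omega+\mathrm i\eta)\ge\gamma-3\eta\quad(|\omega|\le W).$$

*Proof.* We first construct a target $F$ for $p(T,\cdot)$ and then invert (5) approximately. Constants denoted by $C$ do not depend on the large parameter $\tau$ below.

*Step 1: The target.* Scale as in Theorem 7, and put
$$\Phi(\zeta)=\zeta+\int_{\zeta+\mathrm i\eta}^{\mathrm i\infty}(1-K).$$
Its derivative $K(\zeta+\mathrm i\eta)$ is bounded and has positive real part on the closed upper half-plane. Hence $\operatorname{Re}\Phi$ is increasing on $\mathbb R$, and
$$U(\omega+\mathrm iy):=\operatorname{Im}\Phi(\omega+\mathrm i|y|)=|y|+\Pi_{\eta+|y|}G_*(\omega)$$
is Lipschitz on $\mathbb C$.

For $\tau\ge1$, let $s(x)\in[0,\pi)$ be $\tau\operatorname{Re}\Phi(x)$ modulo $\pi$. Set
$$h(\zeta)=\exp\Big[\frac1\pi\int\Big(\frac1{x-\zeta}-\frac x{1+x^2}\Big)s(x)\,dx\Big],\qquad F_0=he^{-\mathrm i\tau\Phi}.$$
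On $\mathbb R$, the argument of $h$ is $s$. At each of the isolated points where $s$ drops by $\pi$, the function $h$ tends to zero. Thus $F_0$ is continuous and real on $\mathbb R$, and it extends to an entire function by reflection.

Both $h$ and $-1/h$ have nonnegative imaginary part, and both have modulus one at $\mathrm i$. By the Nevanlinna representation,
$$|h(\zeta)|^{\pm1}\le C(1+|\zeta|^2)/\operatorname{Im}\zeta.\tag{14}$$
Applying the sub-mean-value inequality to $\log|F_0|$ on circles of radius $1/\tau$, we get $|F_0|\le C\tau(1+|\zeta|^2)e^{\tau U}$ on all of $\mathbb C$.

Let $T=2\tau+8$ and $F(\zeta)=e^{\mathrm i\zeta T/2}(\sin\zeta/\zeta)^4F_0(\zeta)$. On $\mathbb R$,
$$|F(\omega)|\le C\tau(1+\omega^2)^{-1}e^{\tau\Pi_\eta G_*(\omega)}.$$
By the Paley–Wiener theorem, $F(\zeta)=\int_0^T\hat F(t)e^{\mathrm i\zeta t}dt$ for a continuous function $\hat F$ supported in $[0,T]$. The last bound and (14) give
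$$\int\log(1+|F|^2)\le\pi\tau P_*+C\sqrt\tau,\qquad \log|F(\omega+\mathrm i\eta)|\ge\tau(\gamma-2\eta)-C\quad(|\omega|\le W).\tag{15}$$
For the second inequality, we used $\Pi_{2\eta}G_*\ge G_*-2\eta$.

*Step 2: Inversion.* Fix $\tau$, put $\Delta=T/n$, and let $n\to\infty$. Apply (12) to $b(\lambda)=\Delta\sum_{j<n}\hat F(j\Delta)\lambda^j$. By Poisson summation, $b(e^{\mathrm i\omega\Delta})=F(\omega)+O(\Delta^2)$ for $|\omega|\le\pi/\Delta$. So (13) equals
$$\frac\Delta{2\pi}\Big(\int\log(1+|F|^2)+o(1)\Big).$$
In particular, $\max_j|f_j|\to0$. Define
$$u(t)=\frac2\Delta\,\frac{f_j}{|f_j|}\operatorname{artanh}|f_j|\qquad\text{for }T-t\in[j\Delta,(j+1)\Delta),$$
with $u=0$ where $f_j=0$. Then $\int_0^T|u|^2dt\to\frac2\pi\int\log(1+|F|^2)$.

In the variables $(e^{\mathrm i\zeta(T-t)}p,\,q)$, system (5) has only the off-diagonal coefficients $\frac12ue^{\mathrm i\zeta(T-t)}$ and $\frac12\bar ue^{-\mathrm i\zeta(T-t)}$. Freezing $T-t$ at $j\Delta$ turns its transition matrix into (12), with $\lambda=e^{\mathrm i\zeta\Delta}$. Since $\|u\|_{L^1}$ stays bounded, the freezing error is $O(\Delta)$, locally uniformly in $\zeta$. The Riemann sums $b(e^{\mathrm i\zeta\Delta})$ converge to $F(\zeta)$. Therefore $p(T,\cdot)\to F$ locally uniformly.

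Since $|q|\ge|p|$, the claim follows from (15) by taking first $\tau$ and then $n$ large. ∎

## V. Stabilization of a Six-node Network

In this section, we construct networks for which $P_*$ is the limiting threshold.

### A. The Network

Fix $\gamma>0$. For small $\varepsilon>0$, put $d=4\gamma/\varepsilon^2$. The network $\mathcal N_\varepsilon$ has clusters $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ and weights
$$a_{12}=\gamma/2,\qquad a_{34}=a_{56}=2d,\qquad a_{ij}=d/2\ \text{ between different clusters}.$$
Its nominal frequencies are $\Omega_k=\Omega_0+d\mu_k/\varepsilon$, where $\mu=(0,\sqrt2-1,\sqrt2+1)$. The constant $\Omega_0$ only fixes a rotating frame and is chosen below.

Write $f_k(\phi)=\sum_l\sin(\phi_l-\phi_k)$, and let $X=\Omega+df$ be the uncontrolled vector field on $\mathcal S$. The difference $\vartheta=\theta_1-\theta_2$ obeys
$$\dot\vartheta=-\gamma\sin\vartheta-2\sin(\vartheta/2)\operatorname{Re}\Big[\Big(u_1+\frac d2\sum_{j\ge3}e^{\mathrm i\theta_j}\Big)e^{-\mathrm i\phi_1}\Big].$$
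Thus, for $x_1\ne0$,
$$\frac d{dt}\log|x_1|=\Gamma(\phi)-\sigma_1+O(|x|^2),\qquad\Gamma=-\gamma-d\sum_{l=2,3}\cos(\phi_l-\phi_1).\tag{16}$$
In the same way, $x_2$ and $x_3$ decay at rate at least $2d-O(|x|^2)$ when $u_2=u_3=0$.

**Lemma 9.** For a suitable $\Omega_0$, there are trigonometric polynomials $\Psi_1,\Psi_2$ in the phase differences, of size $O(\varepsilon)$ together with their gradients, such that
$$X_1=X\cdot\nabla\Psi_1+O(\varepsilon),\qquad\Gamma=\gamma+X\cdot\nabla\Psi_2+O(\varepsilon).$$

*Proof.* Let $\langle\cdot\rangle$ denote the torus average. No nonzero integer vector with zero sum is orthogonal to $\mu$. So, starting from any trigonometric polynomial $\varphi_0$ in the phase differences, we can solve successively
$$\mu\cdot\nabla S_j=\varphi_j-\langle\varphi_j\rangle,\qquad\varphi_{j+1}=-f\cdot\nabla S_j .$$
Telescoping gives
$$d\varphi_0=d\sum_{j=0}^2\varepsilon^j\langle\varphi_j\rangle+X\cdot\nabla\sum_{j=0}^2\varepsilon^{j+1}S_j+4\gamma\varepsilon\,\varphi_3.\tag{17}$$
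For the first claim, take $\varphi_0=f_1$ and let $\Omega_0$ cancel the constant term.

For the second claim, write $\phi_{lk}=\phi_l-\phi_k$ and $\mu_{lk}=\mu_l-\mu_k$, and take $\varphi_0=\cos\phi_{21}$. Then $\varphi_1=-(f_2-f_1)\cos\phi_{21}/\mu_{21}$, and $\langle\varphi_0\rangle=\langle\varphi_1\rangle=0$.

The function $J=2\sum_{k<l}\sin\phi_{lk}/\mu_{lk}$ satisfies $\operatorname{div}f=-\mu\cdot\nabla J$. Two integrations by parts give $\langle\varphi_2\rangle=\langle J\varphi_1\rangle$. The only nonzero average in this product is $\langle\cos\phi_{21}\sin\phi_{31}\sin\phi_{32}\rangle=1/4$. Hence
$$\langle\varphi_2\rangle=-\frac1{2\mu_{21}}\Big(\frac1{\mu_{31}}-\frac1{\mu_{32}}\Big)=\frac1{2\mu_{31}\mu_{32}} .$$
For $\cos\phi_{31}$, the corresponding value is $1/(2\mu_{21}\mu_{23})$. The two values sum to $-1/(2\mu_{21}\mu_{31})=-1/2$. By (17), the constant term of $\Gamma$ is $-\gamma+d\varepsilon^2/2=\gamma$. ∎

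Suppose that $|u_k|\le M$ and $|\omega_k|\le W$, and put $\psi=\phi_1-\Psi_1(\phi)$. By (2), (16), and Lemma 9,
$$\dot\psi=\omega_1+\beta+\operatorname{Im}(u_1e^{-\mathrm i\psi}),\qquad\frac d{dt}\big(\log|x_1|-\Psi_2\big)=\gamma-\operatorname{Re}(u_1e^{-\mathrm i\psi})+\tilde\beta.\tag{18}$$
Here $|\beta|,|\tilde\beta|\le C\varepsilon+C_\varepsilon|x|^2$, and $C$ depends only on $\gamma,W,M$.

### B. Exact Thresholds

For the lower bounds we use a very weak notion of success. An input *synchronizes at* $\omega$ if, when all three errors equal $\omega$, there is almost surely at least one solution with $\theta_1(0)\ne\theta_2(0)$ that converges to $\mathcal S$. Every input that stabilizes $\mathcal S$ for these errors has this property. The common error leaves the phase differences of the uncontrolled network unchanged.

The next theorem is the main result.

**Theorem 10.** Fix $W,\gamma,M>0$ and $\delta\in(0,\gamma)$. For all sufficiently small $\varepsilon$, the following hold for $\mathcal N_\varepsilon$.

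(i) Mean-phase feedback on $\mathcal C_1$ alone stabilizes $\mathcal S$ for all errors in $[-W,W]$ if its gain is $\gamma+\delta$, and for none if its gain is $\gamma-\delta$.

(ii) If an open-loop input with $|u_k|\le M$ synchronizes at every $\omega\in[-W,W]$, then
$$\operatorname{pow}(u_1)\ge P_*(W,\gamma)-\delta .$$
If in addition $u_1=ve^{\mathrm i\xi t}$ with constant $v$ and $\xi$, then $v^2\ge W^2+\gamma^2-\delta$.

(iii) There is an open-loop input, independent of $\varepsilon$, with $u_2=u_3=0$ and $\operatorname{pow}(u_1)\le P_*(W,\gamma)+\delta$, that stabilizes $\mathcal S$ for all errors in $[-W,W]$. Its peak depends only on $W,\gamma,\delta$.

(iv) The pacemaker $u_1=\sqrt{W^2+\gamma^2+\delta}$, with $u_2=u_3=0$, synchronizes at every $\omega\in[-W,W]$.

*Proof.* (i) Under feedback with gain $g$, the growth rate in (18) is $\gamma-g+O(\varepsilon)$ near $\mathcal S$. The deviations $x_2,x_3$ decay.

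(ii) Fix a small $\eta>0$, and form $H_T$ from $u_1$. Along a converging solution with $x_1\neq0$, the function $\log|x_1|$ is bounded above. So (18) gives
$$\liminf_{T\to\infty}\frac1T\int_{t_0}^T\operatorname{Re}(u_1e^{-\mathrm i\psi})\,dt\ge\gamma-C\varepsilon .$$
Apply Lemma 5 with $B=C\varepsilon$, and note that $\sqrt{H(H+2\eta)}\le H+\eta$. For small $\varepsilon$ and each $|\omega|\le W$, we obtain almost surely
$$\liminf_{T\to\infty}H_T(\omega+\mathrm i\eta)\ge\gamma-2\eta.\tag{19}$$

By Fatou's lemma, the same bound holds for $G_T=\mathbb EH_T(\cdot+\mathrm i\eta)$. These functions are admissible by Lemma 4. They are uniformly Lipschitz because $0\le H_T\le M$. Hence $G_T\ge\gamma-3\eta$ on all of $[-W,W]$ for large $T$. The sum rule now gives
$$\operatorname{pow}(u_1)=\limsup_{T\to\infty}\frac2\pi\int G_T\ge P_*(W,\gamma-3\eta).$$
This proves the first claim if $\eta$ was chosen small enough.

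For $u_1=ve^{\mathrm i\xi t}$, choose $\omega=\pm W$ with $|\omega-\xi|\ge W$. Let $\lambda=|\operatorname{Re}\sqrt{v^2-(\omega-\xi+\mathrm i\eta)^2}|$. In the rotating frame, (5) has constant coefficients, and its eigenvalues give $\limsup H_T\le\lambda-\eta$. Thus $\lambda\ge\gamma-\eta$ by (19). The second claim follows from the identity
$$v^2=\big(\lambda^2+(\omega-\xi)^2\big)\big(1-\eta^2/\lambda^2\big).$$

(iii) Apply Proposition 8 with $\gamma$ slightly increased. By continuity of $P_*$, we obtain $\eta,\delta'>0$ and a pulse $u$ on $[0,T]$ with mean square at most $P_*+\delta$ and $H_T(\omega+\mathrm i\eta)\ge\gamma+\delta'$ on $[-W,W]$. Set
$$u_1(jT+t)=e^{\mathrm i(\alpha_j+\xi_jt)}u(t),\qquad0\le t<T .$$
Here the $\alpha_j$ are uniform, the $\xi_j$ are Cauchy with scale $\eta$, and all are independent.

Consider one block of the linearized system. By Gronwall's inequality, $\psi$ stays within $O(\varepsilon)$ of the solution with $\beta=0$, uniformly in $\alpha_j,\xi_j$. By Lemma 6, the expected total damping of that solution is
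$$T\,\mathbb EH_T(\omega_1-\xi_j)=TH_T(\omega_1+\mathrm i\eta)\ge T(\gamma+\delta').$$
The increment $\Lambda$ of $\log|x_1|$ is therefore uniformly bounded and satisfies $\mathbb E\Lambda\le-T\delta'/2$ for small $\varepsilon$. It follows that $\mathbb Ee^{s\Lambda}\le\kappa<1$ for some small $s>0$. Apply Lemma 3 with $V=\sum_k|x_k|^s$.

(iv) We use the invariance argument of [1, Lemma 6]. Write $v=u_1$, and choose $\delta'>0$ with $\sqrt{v^2-(W+\delta')^2}>\gamma+2\delta'$. While $|\beta|,|\tilde\beta|\le\delta'$, the interval $|\psi|\le\arcsin((W+\delta')/v)$ is invariant. On it, the growth rate in (18) is at most $-\delta'$. Solutions that start there with small enough $x$ thus converge to $\mathcal S$. ∎

By Theorems 7 and 10, modulating the pacemaker reduces the limiting power if and only if $W>\ell\gamma$. In our frame, the pacemaker in (iv) is tuned to the center of the observed frequency band of $\mathcal C_1$, which includes the shift caused by the coupling.

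## VI. Stabilization under Large Frequency Errors

So far, $W$ and the peak amplitude were fixed while the network varied. In this section, we fix the network and let $W$ be arbitrary.

### A. A Lower Bound for All Inputs

**Theorem 11.** Fix $\gamma>0$ and a sufficiently small $\varepsilon$. There is $c>0$ with the following property. For every $W>0$, every open-loop input that synchronizes $\mathcal N_\varepsilon$ at all $\omega\in[-W,W]$ satisfies
$$\sum_k\operatorname{pow}(u_k)\ge cW .$$

*Proof.* A large input might remove the instability by changing the motion of the mean phases. We must therefore bound this effect as well as the damping. Constants $C$ below depend only on the network.

On each window $[j,j+1]$, restart (5) with the input $u_k$ and $\zeta=\Omega_k+\omega+\mathrm i$. Denote the resulting functions by $q_k,z_k,Y_k$, and put
$$Q_j(\omega)=\sum_k\int_j^{j+1}\big(Y_k+|1-1/q_k|^2\big)dt .$$
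For integers $T$, let $\bar Q_T(\omega)=H_T(\Omega_1+\omega+\mathrm i)+\frac1T\sum_{j<T}Q_j(\omega)$, where $H_T$ is formed from $u_1$. By Lemma 4,
$$\int\bar Q_T\,d\omega\le\frac{2\pi}T\sum_k\int_0^T|u_k|^2dt.\tag{20}$$

Take a converging solution with common error $\omega$ and $x_1\ne0$. Each $\phi_k$ solves (4) with frequency $\Omega_k+\omega$ and $\limsup|\beta|\le2d$. Let $e_k(t)$ be the distance from $\int_j^t\operatorname{Im}(u_ke^{-\mathrm i\phi_k})\,ds$ to $2\pi\mathbb Z$. For large $j$, the imaginary part of (7) gives
$$e_k(t)\le C\Big(|1-1/q_k(t)|+|z_k(t)|+\int_j^t\big(\sqrt{Y_k}+Y_k\big)ds\Big).$$
Since $|z_k|\le\sqrt{Y_k}$, it follows that $\int_j^{j+1}e_k\,dt\le C(\sqrt{Q_j}+Q_j)$.

Let $\phi^0$ be the uncontrolled motion on $\mathcal S$ with the same error and $\phi^0(j)=\phi(j)$. The torus distance $\varrho$ between $\phi$ and $\phi^0$ satisfies
$$\varrho(t)\le C\int_j^t\varrho\,ds+\sum_ke_k(t)+o(1)\qquad(j\to\infty).$$
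Gronwall's inequality yields $\int_j^{j+1}\varrho\,dt\le C(\sqrt{Q_j}+Q_j)+o(1)$. By Lemma 9, $\int_j^{j+1}\Gamma(\phi^0)\,dt\ge\gamma/2$. Hence
$$\int_j^{j+1}\Gamma(\phi)\,dt\ge\gamma/2-C\big(\sqrt{Q_j}+Q_j\big)-o(1).$$

Average this over $j$, and bound the mean of $\sigma_1$ by Lemma 5 with $\eta=1$. By (16) and Jensen's inequality,
$$\frac1T\log|x_1(T)|\ge\frac\gamma2-C\Big(\sqrt{\bar Q_T}+\bar Q_T\Big)-o(1).$$
Convergence therefore forces $\liminf\bar Q_T(\omega)\ge c_0$, where $c_0>0$ depends only on the network. Integrate over $\omega\in[-W,W]$ and take expectations. Fatou's lemma and (20) give $2Wc_0\le2\pi\sum_k\operatorname{pow}(u_k)$. ∎

### B. Stabilization by Randomly Reset Pacemakers

The order in Theorem 11 is attained on every network by a small modification of the pacemakers of [1].

**Theorem 12.** There is an absolute constant $C_0$ with the following property. Under Assumption 1, let $v>0$ satisfy
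$$v^2\ge C_0D(W+v)\log m,\tag{21}$$
and put $T=1/(W+v)$. On $[jT,(j+1)T)$, apply $u_k=ve^{\mathrm i(\Omega_kt+\alpha_{kj})}$, where the $\alpha_{kj}$ are independent and uniform. Then this input stabilizes $\mathcal S$ for all errors in $[-W,W]$.

*Proof.* All constants below are absolute. We have $vT\le1$, and (21) reads $v^2T^2\ge C_0DT\log m$. In particular, $DT\le1$ for $C_0\ge2$.

Consider one block of the linearized system, starting from $x\ne0$. Let $Z_k$ be the variable of Lemma 6 for cluster $k$, in the frame rotating at $\Omega_k$ and with the coupling removed. The $Z_k$ are independent, have mean one, and lie in $[e^{-1},e]$. Solving (5) for a constant input gives
$$|p(T,\omega_k)|=\bigg|\frac{v\sin\big(\frac T2\sqrt{\omega_k^2-v^2}\big)}{\sqrt{\omega_k^2-v^2}}\bigg|\ge\frac{vT}3 .$$
Thus $\operatorname{Var}Z_k\ge2v^2T^2/9$.

The coupling changes $\phi_k$ by at most $D(e^{vT}-1)/v$, and hence changes $\sigma_k$ by at most $2D$. By (3) and variation of constants, the deviations at the end of the block satisfy
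$$|x_k^+|\le Z_k|x_k|+b_k,\qquad b_k\ge0,\qquad\sum_kb_k\le CDT|x| .$$

Set $s=1-1/\log(4m)\ge1/2$, $y_k=|x_k|+|x|/m$, and $V=\sum_ky_k^s$. Then $\sum_ky_k=2|x|$ and $V\le2e|x|^s$. Put
$$\tilde y_k=Z_k|x_k|+\frac1m\sum_lZ_l|x_l| .$$
Since $\tilde y_k\ge|x|/(em)$, we have $\tilde y_k^{\,s-1}\le e|x|^{s-1}$. Concavity therefore gives
$$V(x^+)\le\sum_k\tilde y_k^{\,s}+CDT|x|^s .$$
Moreover, $\mathbb E\tilde y_k=y_k$, $\tilde y_k\le ey_k$, and $\operatorname{Var}\tilde y_k\ge|x_k|^2\operatorname{Var}Z_k$. By Taylor's formula,
$$\mathbb E\tilde y_k^{\,s}\le y_k^s-c(1-s)v^2T^2\,y_k^{s-2}|x_k|^2 .$$
By the Cauchy–Schwarz inequality,
$$\sum_ky_k^{s-2}|x_k|^2\ge(2|x|)^{s-1}\sum_k\frac{|x_k|^2}{y_k}\ge\frac{|x|^s}4 .$$
Combining these estimates, we obtain
$$\mathbb EV(x^+)\le V(x)-\Big(\frac{c\,v^2T^2}{4\log(4m)}-CDT\Big)|x|^s .$$
For large $C_0$, the bracket is positive by (21). Since $V\le2e|x|^s$, Lemma 3 applies. ∎

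Condition (21) holds with $v=O(\sqrt{DW\log m}+D\log m)$, independently of the cluster sizes. Together with Theorem 11, it shows that the least stabilizing power of $\mathcal N_\varepsilon$ is $\Theta(W)$ as $W\to\infty$.

## VII. Discussion

The table compares the limiting root-mean-square amplitudes required on $\mathcal N_\varepsilon$. Its entries follow from Theorems 7 and 10.

| Controller | $W\le\ell\gamma$ | $W=100\gamma$ | $W/\gamma\to\infty$ |
|---|---|---|---|
| Mean-phase feedback | $\gamma$ | $\gamma$ | $\gamma$ |
| Best open-loop input | $\sqrt{W^2+\gamma^2}$ | between $11.28\gamma$ and $12.56\gamma$ | $\sim\sqrt{4\gamma W/\pi}$ |
| Constant-frequency pacemaker | $\sqrt{W^2+\gamma^2}$ | about $100\gamma$ | $\sim W$ |

Feedback spends all its power at the actual frequency of the cluster. An open-loop input must serve every frequency in the band, and the sum rule fixes the total damping available. For a narrow band, admissibility prevents the input from concentrating this damping more efficiently than a pacemaker does. For a wide band, the pacemaker's semicircular profile supplies far more damping at the center than is needed.

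The results have three limitations. The exact constant is proved only for the family $\mathcal N_\varepsilon$, as $\varepsilon\to0$ with bounded peaks. For a fixed network, we obtain the order in $W$ but not the constant. The lower bounds also use the sinusoidal input channel in (1), so they do not cover vibration of the edge weights as in [4].

## VIII. Conclusion

We have shown how far pacemaker control of cluster synchronization can be improved under frequency uncertainty. For local stability in probability, the power can always be reduced from order $W^2$ to order $W$, and a six-node network shows that no smaller order is possible in general. In the strongly detuned limit of that network, we found the exact minimum power and the exact range in which a plain pacemaker attains it. It remains open whether the factor $\log m$ in Theorem 12 is necessary, and what replaces $P_*$ for phase responses with several harmonics.

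## References

[1] R. Kokubo, R. Kato, and H. Ishii, "Cluster synchronization and phase cohesiveness of Kuramoto oscillators via mean-phase feedback control and pacemakers," arXiv:2507.22778, 2025.

[2] T. Menara, G. Baggio, D. S. Bassett, and F. Pasqualetti, "Stability conditions for cluster synchronization in networks of heterogeneous Kuramoto oscillators," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020.

[3] R. Kato and H. Ishii, "Cluster synchronization of Kuramoto oscillators and the method of averaging," arXiv:2204.02627, 2022.

[4] Y. Qin, A. M. Nobili, D. S. Bassett, and F. Pasqualetti, "Vibrational stabilization of cluster synchronization in oscillator networks," arXiv:2308.07302, 2023.

[5] Y. Wang and F. J. Doyle III, "Exponential synchronization rate of Kuramoto oscillators in the presence of a pacemaker," *IEEE Trans. Autom. Control*, vol. 58, pp. 989–994, 2013.

[6] T. Harada, H.-A. Tanaka, M. J. Hankins, and I. Z. Kiss, "Optimal waveform for the entrainment of a weakly forced oscillator," *Phys. Rev. Lett.*, vol. 105, 088301, 2010.

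[7] A. Zlotnik and J.-S. Li, "Optimal subharmonic entrainment," arXiv:1401.1863, 2014.

[8] J. Teramae and D. Tanaka, "Robustness of the noise-induced phase synchronization in a general class of limit cycle oscillators," *Phys. Rev. Lett.*, vol. 93, 204103, 2004.

[9] D. S. Goldobin, J. Teramae, H. Nakao, and G. B. Ermentrout, "Dynamics of limit-cycle oscillators subject to general noise," *Phys. Rev. Lett.*, vol. 105, 154101, 2010.

[10] S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, "Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action," *Chaos*, vol. 19, 043104, 2009.

[11] T. Tao and C. Thiele, "Nonlinear Fourier analysis," arXiv:1201.5129, 2012.

[12] A. Avila and J. Bochi, "A formula with some applications to the theory of Lyapunov exponents," *Israel J. Math.*, vol. 131, 2002.

[13] V. A. Marchenko and I. V. Ostrovskii, "A characterization of the spectrum of Hill's operator," *Math. USSR-Sb.*, vol. 26, 1975.
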